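# Learning sparse Hamiltonians from two long evolution times under weak unknown noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a sparse Pauli Hamiltonian can be learned to arbitrary precision from long evolutions even when those evolutions are noisy. Fix a minimum duration $T$ and a clock period $h<\pi/2$. Let $H$ be a traceless $n$-qubit Hamiltonian of norm at most one, with at most $m$ terms whose labels are unknown. The evolution may contain arbitrary unknown time-independent Markovian dissipation, and every query may be followed by a fixed unknown error channel. If both have diamond-norm strength at most $\gamma\le\gamma_0(T,h)$, our algorithm reaches maximum coefficient error $\varepsilon$ with
$$\widetilde O\big(m^{C}+m/\varepsilon+\gamma/\varepsilon^{2+C\gamma}\big)$$
queries, where $C=C(T,h)$. Thus the noise imposes no error floor.

The algorithm runs in polynomial time, uses no ancillas, and queries only two durations, both on the clock grid. It tolerates constant preparation and readout errors, but its unitary control gates are trusted. The threshold $\pi/2$ is sharp, and a term $\gamma/\varepsilon^2$ is necessary. Without noise and with ancillas, $m/\varepsilon$ can be replaced by the optimal $\sqrt m/\varepsilon$, still in polynomial time and with a query count independent of $n$.

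## 1 The question and the result

A minimum query duration is meant to model imperfect hardware. Shin, Lee, and Oh [2] asked whether it is compatible with Heisenberg scaling and polynomial dependence on sparsity. The manuscript [1] answers this positively for an ideal oracle with freely programmable durations. It leaves noise and timing grids untreated.

Noise is a particular difficulty for long queries. It cannot be interrupted during a query, and it mixes nonlinearly with the Hamiltonian. Inverting only the linear response therefore leaves a bias. We remove this bias to all orders, using two durations on a fixed clock.

Let
$$H=\sum_{P\ne I}a_PP,\qquad \|H\|_{\rm op}\le1,\qquad \sum_{P\notin S}|a_P|\le\gamma\ \text{ for some set } S \text{ with } |S|\le m. \tag{1}$$
Here $P$ ranges over Hermitian $n$-qubit Pauli strings, and $S$ is unknown. Exactly $m$-sparse Hamiltonians satisfy the last condition for every $\gamma\ge0$. The system has the Lindblad generator
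$$\mathcal L=-i[H,\cdot]+\mathcal D,\qquad \mathcal D(\rho)=\sum_k\Big(L_k\rho L_k^\dagger-\tfrac12\{L_k^\dagger L_k,\rho\}\Big),\qquad \operatorname{Tr}L_k=0 .$$
Tracelessness of the $L_k$ is the usual normalization that makes $H$ unique. A query of duration $t$ applies
$$\mathcal N\circ e^{t\mathcal L},\qquad \|\mathcal D\|_\diamond\le\gamma,\qquad\|\mathcal N-\mathrm{id}\|_\diamond\le\gamma, \tag{2}$$
where the channel $\mathcal N$ does not depend on $t$. It can describe, for example, a switching transient or a random delay. Both $\mathcal D$ and $\mathcal N$ are unknown, and neither need be local, sparse, or unital.

Each run starts from a fixed unknown state $\rho_{\rm in}$ and ends with a fixed unknown measurement $\{M_x\}$. We assume
$$\langle0^n|\rho_{\rm in}|0^n\rangle\ge\tfrac34,\qquad \langle x|M_x|x\rangle\ge\tfrac34\quad(x\in\{0,1\}^n). \tag{3}$$
The learner knows $m$ and $\gamma$ and may apply known unitary gates. Put
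$$\nu=\lceil T/h\rceil,\qquad t_1=\nu h,\qquad t_2=(\nu+1)h .$$

**Theorem 1.** Fix $T>0$ and $0<h<\pi/2$. There are constants $\gamma_0>0$ and $C$, and an algorithm, with the following property. For all $0\le\gamma\le\gamma_0$, all $0<\varepsilon<1$, and every system satisfying (1)–(3), the algorithm returns a list of labels and coefficients. With probability at least $5/6$,
$$\max_{P\ne I}|\hat a_P-a_P|\le\varepsilon$$
and every listed label occurs in $H$. Unlisted coefficients count as zero. The number of queries and the total evolution time are
$$\widetilde O\Big(m^{C}+\frac m\varepsilon+\frac{\gamma}{\varepsilon^{2+C\gamma}}\Big). \tag{4}$$
The algorithm uses only the durations $t_1,t_2$ and no ancillas. Its gate and classical costs are polynomial in $n,m,\varepsilon^{-1}$ on every measurement history.

Here $\widetilde O$ hides powers of $\log(2m/\varepsilon)$ and constants depending on $T,h$. It hides no dependence on $n$. The threshold $\gamma_0$ is independent of $n$, $m$, and $\varepsilon$.

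The factor $\varepsilon^{-C\gamma}$ is bounded whenever $\gamma\log(1/\varepsilon)$ is bounded. In that range, the precision-dependent cost has Heisenberg scaling down to $\varepsilon=\gamma/m$. Below that point it matches, up to logarithms, the lower bound $\Omega(\gamma/\varepsilon^2)$ of Section 6.

For an ideal oracle, ancillas improve the middle term of (4).

**Theorem 2.** Fix $T,h$ as above. Suppose $\gamma=0$, and allow ancillas and ideal preparation and readout. Then maximum coefficient error $\varepsilon$ is attained with probability at least $2/3$ using $\widetilde O(m^{C}+\sqrt m/\varepsilon)$ queries of durations $t_1,t_2$, for some $C=C(T,h)$. The gate and classical costs are polynomial in $n,m,\varepsilon^{-1}$.

Neither algorithm uses controlled or inverse queries.

### 1.1 Relation to previous algorithms

The closest result is Theorem 1 of [1], whose detailed bound is $\widetilde O_T(P_T(m)+m^8/\varepsilon)$ for a polynomial $P_T$. It assumes ideal evolution and exact sparsity. It also uses ancillas and durations whose separation shrinks with $m$. Theorem 1 relaxes all of these requirements and lowers $m^8$ to $m$.

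Shin and Tong [3] learn on a timing grid. Their sparse learner assumes fixed locality, and their step shrinks logarithmically with the error. Zhou and Gong [4] give an ancilla-free learner with inverse-quadratic precision dependence, and show that a grid must have $h<\pi$. With short ideal evolutions, Hu et al. [5] attain Heisenberg scaling, and the bound $\widetilde O(m/\varepsilon)$ is proved in [6, 7]. Chen and Yu [8] study the learning of arbitrary Lindbladians.

Several of our tools are borrowed.

- Repeated compensation by the current estimate appears in [1, 2, 9, 10].
- Signed combinations of noisy circuits come from error mitigation [11].
- Polynomial interpolation is used for generator learning in [12].
- Recovering exponents from two shifted data sets is the matrix pencil idea [13].
- The measurement routine of Section 2 follows the pattern of the learners in [4, 8], together with robust classical shadows [14, 15]. We claim no novelty for it.

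The new step is an exact expansion of the residual generator in the two compensated queries. The channel $\mathcal N$ cancels from this expansion, and the whole series can be amplified without a loss that depends on dimension.

### 1.2 Notation and organization

Put $d=2^n$, and let $\mathcal O_j=\mathcal Ne^{t_j\mathcal L}$ for $j=1,2$. Norms of superoperators are diamond norms. Constants may depend on $T,h$, and $C$ may change between occurrences. Fix $b>1$ and angles satisfying
$$2bh<\varphi_0<\varphi_1<\pi .$$
For Hermitian $B$, write $\mathcal U_B(\rho)=e^{-ihB}\rho\,e^{ihB}$.

Expand a superoperator as $\mathcal X(\rho)=\sum_{P,Q}\chi_{PQ}P\rho Q$, and define
$$a_P(\mathcal X)=\tfrac i2(\chi_{PI}-\chi_{IP}).$$
The matrix $\chi$ is the normalized Choi matrix in the Bell basis, so $|a_P(\mathcal X)|\le\|\mathcal X\|$. The jump operators are traceless, and the anticommutator contributes equally to $\chi_{PI}$ and $\chi_{IP}$. Hence $a_P(\mathcal L)=a_P$.

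A *word* is a finite composition of $\mathcal O_1$, $\mathcal O_2$, and known unitary channels. A *signed experiment* is a formal finite sum $\sum_wc_w\mathcal E_w$ of words with complex coefficients. Its *weight* is $\sum_w|c_w|$, and its *depth* is the largest number of queries in a word. We never collect like terms. Weights therefore add under sums and multiply under composition, and a word can be sampled in proportion to $|c_w|$ one factor at a time.

Section 2 turns a signed experiment into coefficient estimates. Sections 3 and 4 construct signed experiments for $\mathcal L$ and for a small residual. Section 5 proves Theorem 1, and Section 6 proves the lower bounds. Appendix A proves Theorem 2.

## 2 Measuring a signed experiment

**Lemma 3.** Suppose every $a_P(\mathcal X)$ is real. Let $\mathcal S$ be a signed experiment of weight at most $W$, where $W\ge z$ and $\|\mathcal S-\mathcal X\|\le z/2$. Then all $a_P(\mathcal X)$ can be estimated to error $z$, except with probability $\eta$, from
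$$O\Big(\frac{W^2}{z^2}\log\frac{2W}{z\eta}\Big)$$
runs. Each run executes at most one word and uses no ancillas. The additional processing is polynomial in $n$ and the number of runs.

*Proof.* Add cancelling identity terms so that the weight equals $W$. Each run draws $w$ with probability $|c_w|/W$. It suffices to estimate
$$s_P=\operatorname{Re}a_P(\mathcal S)=\sum_w\operatorname{Re}(c_w)\,a_P(\mathcal E_w)$$
to error $z/2$.

*Preparation and readout.* After preparation, apply a random $Z$-type Pauli and a CNOT circuit for a random $A\in GL_n(\mathbb F_2)$. By (3), the averaged state is $p|0^n\rangle\langle0^n|+(1-p)I/d$ with $p\ge1/2$.

Before readout, apply a random Pauli $X^xZ^y$ and then an independent random $A$. On outcome $v$, report $A^{-1}v+x$. Averaging over $y$ makes the measurement diagonal. Averaging over $x$ makes the readout error independent of the input string and of $A$. The map $A^{-1}$ then makes every nonzero error uniform among nonzero strings. The readout is therefore ideal with some probability $q\ge1/2$, and uniformly random otherwise.

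*Discovering labels.* The numbers $\pi_P=\mathbb E_w\chi_{PP}(\mathcal E_w)$ form a probability distribution. For a channel, positivity of $\chi$ gives $|\chi_{PI}|^2\le\chi_{PP}$. Jensen's inequality then gives $\pi_P\ge(s_P/W)^2$. Every label with $|s_P|\ge z/2$ thus has $\pi_P\ge\beta:=(z/2W)^2$, and there are at most $1/\beta$ such labels.

Write $P\propto X^xZ^y$. Prepare a random computational basis state, apply the word, and record the bitwise difference between input and outcome. Averaging over the input removes the off-diagonal entries of $\chi$. The difference therefore equals $x$ with probability at least $pq\,\pi_P\ge\pi_P/4$. The same experiment in the Hadamard basis returns $y$ with probability at least $\pi_P/4$.

Run each experiment $O(\beta^{-1}\log(1/\beta\eta))$ times, and take all pairs of observed strings as candidates. Except with probability $\eta/2$, every label with $|s_P|\ge z/2$ is a candidate. Assign the estimate zero to all other labels.

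*Estimating coefficients.* Prepare a random stabilizer state $\psi$ and apply a freshly sampled word. Measure in a random Clifford basis, with outcome vector $\phi$. The observable
$$O_P=\big(|\psi\rangle\langle\psi|P-P|\psi\rangle\langle\psi|\big)/2i$$
is traceless, has $\operatorname{Tr}O_P^2\le1$, and has mean zero over $\psi$. For a traceless observable $O$ and a measured state $\rho$, the variable $(d+1)\langle\phi|O|\phi\rangle$ has mean $\operatorname{Tr}(O\rho)$ and second moment at most $3\operatorname{Tr}O^2$ [14].

Stabilizer states form a 2-design, so every channel $\mathcal E$ satisfies
$$\mathbb E_\psi\langle\psi|P\,\mathcal E(|\psi\rangle\langle\psi|)|\psi\rangle=\frac{d^2\chi_{PI}+\operatorname{Tr}(P\mathcal E(I))}{d(d+1)} .$$
The second term in the numerator is real. The maximally mixed parts of the input and output contribute zero to the mean of $O_P$. Consequently the score
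$$-W\operatorname{Re}\Big(\frac{c_w}{|c_w|}\Big)\frac{(d+1)^2}{d}\,\langle\phi|O_P|\phi\rangle$$
has mean $pq\,s_P$ and second moment $O(W^2)$. It is computable in polynomial time from stabilizer overlaps. Medians of means over the same runs estimate $pq\,s_P$ to error $z/16$ for every candidate, except with probability $\eta/4$.

Finally, the known unitary $e^{-i\pi P/4}$ gives a channel with $a_P=1/2$. Applying the estimator to it determines $pq$ to error $z/(100W)$, except with probability $\eta/4$, and uses no query. Since $pq\ge1/4$ and $|s_P|\le W$, division gives $s_P$ to error $z/2$. ∎

## 3 A coarse estimate from two durations

Define the pencil $\mathcal P_u=e^u\mathcal O_1-\mathcal O_2=\mathcal O_1(e^u-e^{h\mathcal L})$. For $\gamma<1$, the map $\mathcal O_1$ is invertible. Wherever the resolvent exists,
$$(e^u-e^{h\mathcal L})^{-1}=\mathcal P_u^{-1}\mathcal O_1. \tag{5}$$
The unknown channel $\mathcal N$ has cancelled from the left side. Let $\mathbb A$ be the arc $\{e^{i\varphi}:|\varphi|\le\varphi_0\}$.

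**Lemma 4.**

(a) If a superoperator $\mathcal G$ has $\|\mathcal G\|\le2b$, then
$$\mathcal G=\frac1{2\pi ih}\oint_{|u|=\varphi_1}ue^u\,(e^u-e^{h\mathcal G})^{-1}\,du. \tag{6}$$

(b) If $\|B\|_{\rm op}\le b$ and $f$ is smooth on $\mathbb A$, then $f(\mathcal U_B)=\sum_{j\in\mathbb Z}f_j\,\mathcal U_B^{\,j}$. The coefficients do not depend on $B$, and $|f_j|\le C\|f\|_{C^2(\mathbb A)}/(1+j^2)$.

*Proof.* For a scalar $|x|<\varphi_1$, the function $ue^u/(e^u-e^x)$ has no singularity inside the contour other than $u=x$, where its residue is $x$. The holomorphic functional calculus gives (a).

The map $\mathcal U_B$ is diagonalizable, with eigenvalues $e^{i\varphi}$ satisfying $|\varphi|\le2bh$. Multiply $f$ by a fixed smooth cutoff that equals one on these points and is supported inside $\mathbb A$. Let $f_j$ be the Fourier coefficients of the product. Two integrations by parts give (b). ∎

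We take $\gamma_0\le\min\{1/2,\,2(b-1)\}$, so that (5) and (6) apply to $\mathcal L$. The exponential is injective on $|u|<\pi$, so $e^u\notin\mathbb A$ on the contour.

**Lemma 5.** If $\gamma_0$ is sufficiently small, then for $0<\delta\le1/2$ there is a signed experiment within $\delta$ of $\mathcal L$, of weight at most $\delta^{-C}$ and depth $O(\log(1/\delta))$. Its description depends only on $T,h,\delta$.

*Proof.* We first invert the pencil to constant accuracy with forward words. Every integer $j\ge\nu^2$ is a nonnegative integer combination of $\nu$ and $\nu+1$. Fix a corresponding word $\mathcal O^{(j)}$ of total duration $jh$.

Fix $u_0$ on the contour. The function $v^{-\nu^2-\nu}(e^{u_0}-v)^{-1}$ is holomorphic near a thin closed annular sector containing $\mathbb A$ in its interior. This sector has connected complement. Runge's theorem and Cauchy's estimates give a polynomial $g(v)=\sum_jg_jv^j$ for which
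$$f(v)=1-g(v)\,v^{\nu^2+\nu}(e^{u_0}-v)$$
is as small as desired in $C^2(\mathbb A)$. Set $\mathcal B=\sum_jg_j\mathcal O^{(\nu^2+j)}$.

Without noise, $\mathrm{id}-\mathcal B\mathcal P_{u_0}=f(\mathcal U_H)$. By Lemma 4(b), we can make its norm at most $1/8$ for all $H$ and $n$ at once. The norm stays below $1/4$ for $u$ in a neighborhood of $u_0$ that depends only on $g$. Finitely many such neighborhoods cover the contour, and they assign a signed experiment $\mathcal B_u$ to each $u$.

By Duhamel's formula, noise changes each $\mathcal O_j$ by at most $(1+t_2)\gamma$. Only finitely many words are involved, so for sufficiently small $\gamma_0$,
$$\|\mathrm{id}-\mathcal B_u\mathcal P_u\|\le\tfrac12,\qquad \mathcal P_u^{-1}=\sum_{k\ge0}(\mathrm{id}-\mathcal B_u\mathcal P_u)^k\mathcal B_u .$$

In particular, the resolvent (5) and its derivative in $u$ are bounded. Replace (6) by a Riemann sum with $O(1/\delta)$ nodes, and truncate the series at $k=O(\log(1/\delta))$. The total error is at most $\delta$. The $k$th term has weight at most $C^{k+1}$ and depth $O(k+1)$, which proves the claim. ∎

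## 4 Exact inversion and amplification of the residual

Suppose that a traceless Hermitian $H_0$ is known. Put $\mathcal R=\mathcal L+i[H_0,\cdot]$, and assume
$$\|H_0\|_{\rm op}\le b,\qquad \|\mathcal R\|\le\lambda,\qquad\gamma\le\lambda. \tag{7}$$
Write $\mathcal U_0=\mathcal U_{H_0}$. Define the compensated queries and their deviations by
$$\mathcal W_1=\mathcal U_0^{-\nu}\mathcal O_1,\qquad\mathcal W_2=\mathcal U_0^{-\nu-1}\mathcal O_2,\qquad\mathcal X_j=\mathcal W_j-\mathrm{id}.$$
Duhamel's formula gives $\|\mathcal X_j\|\le\theta:=(1+t_2)\lambda$.

### 4.1 Inverting the full response

**Lemma 6.** There is a constant $K\ge1$ for which the following holds whenever $\theta\le1/(224K)$. For every $0<\delta<1$, the residual $\mathcal R$ is within $\delta/2$ of a series $\sum_{k\ge1}\Psi_k$. Here $\Psi_k$ is a known finite combination of products
$$\mathcal U_0^{j_0}\mathcal X_{i_1}\mathcal U_0^{j_1}\cdots\mathcal X_{i_k}\mathcal U_0^{j_k},\qquad|j_l|=O(1/\delta),$$
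whose coefficients have absolute sum at most $K^k$.

*Proof.* Put $\mathcal Q_u=(e^u-\mathcal U_0)^{-1}$ and $\mathcal Y_u=\mathcal U_0\mathcal X_2-e^u\mathcal X_1$. Equation (5) becomes
$$(e^u-e^{h\mathcal L})^{-1}=(e^u-\mathcal U_0-\mathcal Y_u)^{-1}(\mathrm{id}+\mathcal X_1).$$
By Lemma 4(b), $\mathcal Q_u$ is a combination of powers of $\mathcal U_0$ with coefficients $O(1/(1+j^2))$, uniformly on the contour. For large enough $K$ we therefore have $\|\mathcal Q_u\mathcal Y_u\|\le K\theta<1/2$.

Expand the inverse geometrically, and subtract (6) for $-i[H_0,\cdot]$ from (6) for $\mathcal L$. The term of degree zero cancels. The term of degree $k$ is
$$\frac1{2\pi ih}\oint ue^u\Big[(\mathcal Q_u\mathcal Y_u)^k\mathcal Q_u+(\mathcal Q_u\mathcal Y_u)^{k-1}\mathcal Q_u\mathcal X_1\Big]du .$$
Its coefficient sum is at most $K^k$, after enlarging $K$.

Both resolvents are bounded, so a Riemann sum with $J$ nodes changes the total by $O(1/J)$. Dropping the powers $|j|>J$ from each $\mathcal Q_u$ changes it by a further $\sum_kO(k(K\theta)^k/J)=O(1/J)$. Take $J$ to be a sufficiently large multiple of $1/\delta$. ∎

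### 4.2 Amplifying the series

The expression $\mathcal W_j-\mathrm{id}$ has weight two, although its norm is at most $\theta$. Repetition brings the weight close to the norm.

Let $\ell_0,\dots,\ell_D$ be the Lagrange polynomials for the nodes $0,1,4,\dots,D^2$. For $k\ge1$, the denominator of $\ell_k$ has modulus $(D-k)!\,(D+k)!/2\ge(D!)^2/2$. For a positive integer $r$, its numerator at $1/r$ has modulus at most $(D!)^2/(rk^2)$. Hence
$$|\ell_k(1/r)|\le\frac2{rk^2}\qquad(k\ge1). \tag{8}$$
For a smooth function $f$ with values in a normed space, the integral form of the interpolation remainder gives
$$\Big\|f(1/r)-f(0)-\sum_{k=1}^D\ell_k(1/r)\big(f(k^2)-f(0)\big)\Big\|\le\frac{D!}{r(D+1)}\sup_{[0,D^2]}\|f^{(D+1)}\|. \tag{9}$$

**Lemma 7.** Let $D\ge1$ be an integer with $4\theta D\le1$. Then $\mathcal X_j=\mathcal A_j+\mathcal Z_j$, where $\|\mathcal Z_j\|\le2\theta\,2^{-D}$ and $\mathcal A_j$ is a signed experiment of weight at most $56\theta D$ and depth at most $D/(4\theta)$.

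*Proof.* Set $r=\lfloor1/(4\theta D)\rfloor\ge1/(8\theta D)$ and
$$\mathcal A_j=\sum_{k=1}^D\ell_k(1/r)\big(\mathcal W_j^{rk^2}-\mathrm{id}\big).$$
By (8), its weight is at most $7/r$. Its depth is $rD^2$.

The power series $\mathcal G=\log\mathcal W_j$ has norm at most $2\theta$. Integer powers of $\mathcal W_j$ are channels, so $f(y)=e^{yr\mathcal G}$ has norm at most $e^{2\theta}\le2$ for all $y\ge0$. Thus $\|f^{(D+1)}\|\le2(2r\theta)^{D+1}$. Equation (9) gives $\|\mathcal Z_j\|\le2\theta(2r\theta D)^D\le2\theta\,2^{-D}$. ∎

At constant noise strength, the degree $D$ is bounded and $\mathcal Z_j$ cannot be neglected. However, $\mathcal Z_j=\mathcal W_j-\mathrm{id}-\mathcal A_j$ is itself a signed experiment. We retain a limited number of these factors.

**Proposition 8.** Assume (7) and $\theta\le1/(224K)$. For $0<\delta\le\lambda$, let $N=\lceil\log_2(20K\theta/\delta)\rceil$. There is a signed experiment within $\delta$ of $\mathcal R$, of weight $O\big(\lambda N(\lambda/\delta)^{C\lambda}\big)$ and depth $O(N^2/\lambda)$.

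*Proof.* Choose
$$D=\min\Big\{N,\Big\lfloor\frac1{224K\theta}\Big\rfloor\Big\},\qquad s=\lceil N/D\rceil-1,\qquad\omega=56\theta D\le\frac1{4K}.$$
In Lemma 6, keep the degrees $k\le N$ and substitute $\mathcal X_j=\mathcal A_j+\mathcal Z_j$. Then discard every product with more than $s$ factors $\mathcal Z_j$. The depth is at most $ND/(4\theta)$.

The degrees $k>N$ have total norm at most $2K\theta\,2^{-N}$. Since $\|\mathcal A_j\|\le2\theta$ and $\|\mathcal Z_j\|\le2\theta\,2^{-D}$, the other discarded products have total norm at most
$$2^{-D(s+1)}\sum_{k\ge1}(4K\theta)^k\le8K\theta\,2^{-N}.$$
These two errors sum to at most $\delta/2$.

The factors $\mathcal A_j$ and $\mathcal Z_j$ have weights at most $\omega$ and $3$. The retained weight is therefore at most
$$\sum_{k\ge1}K^k\sum_{i\le s}\binom ki\omega^{k-i}3^i\le(3/\omega)^s\sum_{k\ge1}(2K\omega)^k\le4K\omega\,(3/\omega)^s .$$
If $D=N$, then $s=0$. Otherwise $D\ge1/(448K\theta)$, so $\omega\ge1/(8K)$ and $s\le448K\theta N$. In both cases $(3/\omega)^s=e^{O(\theta N)}$, which gives the stated weight.

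To sample a word, first choose $k$ and the number of $\mathcal Z$ factors according to their exact total weights. Then choose the contour node, the positions of those factors, and the individual terms. ∎

## 5 Bootstrap, success probability, and total cost

Call $H_0$ *$z$-accurate* if
$$|(H-H_0)_P|\le\min\{|a_P|,2z\}\quad\text{for all }P,$$
where the subscript denotes a Pauli coefficient. Estimates with error at most $z/2$ yield a $z$-accurate Hamiltonian when all estimates of modulus at most $z$ are set to zero. Indeed, a retained label has $|a_P|>z/2$, and a deleted label has $|a_P|\le3z/2$. Since $\sum_Pa_P^2\le1$, at most $4/z^2$ labels are retained.

For a $z$-accurate $H_0$, condition (1) gives $\|H-H_0\|_{\rm op}\le2mz+\gamma$. We may therefore take
$$\lambda=4mz+3\gamma .$$
Set $z_0=c/(m\log2m)$. For sufficiently small constants $c$ and $\gamma_0$, the hypotheses of Proposition 8 hold for all $z\le z_0$.

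Lemmas 3 and 5 give a $z_0$-accurate estimate using $\widetilde O(m^C)$ queries.

Given a $z$-accurate estimate, apply Proposition 8 with $\delta=z/8$. Lemma 3 then estimates every $a_P(\mathcal R)=(H-H_0)_P$ to error $z/4$. Adding these estimates to $H_0$ and thresholding gives a $(z/2)$-accurate estimate. The query count of this stage is at most the number of runs times the depth:
$$\widetilde O\Big(\frac{\lambda^2(\lambda/z)^{C\lambda}}{z^2}\cdot\frac1\lambda\Big)=\widetilde O\Big(\frac\lambda{z^2}\,(\lambda/z)^{C\lambda}\Big).$$

If $3\gamma\le4mz$, then $\lambda/z\le8m$ and $\lambda\le8c/\log2m$, so the stage costs $\widetilde O(m/z)$. Otherwise $\lambda\le6\gamma$, and it costs $\widetilde O(\gamma/z^{2+C\gamma})$. Stop as soon as $2z\le\varepsilon$. Summing over the dyadic values of $z$ gives (4). The evolution time is at most $t_2$ times the query count.

Divide a failure probability of $1/12$ equally among the $O(\log(2/\varepsilon))$ stages. Abort if an estimate has more than $4/z^2$ terms or a coefficient of modulus above two. Neither happens on a successful history.

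On every other continued history as well, the algorithm performs polynomially many runs and words of polynomial length. Each known operation is a Clifford circuit or an evolution under an explicit polynomial-size Pauli Hamiltonian for polynomial time. Product formulas implement the latter without ancillas at any inverse-polynomial accuracy. Choose the gate and sampling accuracies so that the law of the entire transcript changes by at most $1/12$ in total variation. The overall failure probability is at most $1/6$. This proves Theorem 1. ∎

## 6 Limits on the clock, the noise, and the cost

**Proposition 9.** The following hold for learners with success probability at least $2/3$, even with ideal ancillas, preparation, and readout.

(a) If all durations are multiples of some $h\ge\pi/2$, no error $\varepsilon<\pi/(2h)$ is attainable, even for $\gamma=0$.

(b) If a fixed unknown channel within $\gamma\le1$ of the identity may also act before each query, no error $\varepsilon<\frac12\sin\gamma$ is attainable.

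(c) For $\varepsilon\le1/2$, the worst-case total evolution time is at least $\gamma/(72\varepsilon^2)$, whatever durations are allowed.

(d) For $m\ge2$, $n\ge m/2$, and $\varepsilon\le1/(4\sqrt m)$, at least $\sqrt{m-1}/(150\varepsilon)$ queries are needed on any clock grid, even for $\gamma=0$.

*Proof.* (a) The Hamiltonians $\pm(\pi/2h)Z$ generate the same channel at every multiple of $h$.

(b) Take $H=Z$. Apply $e^{-i\gamma Y/2}$ before each query and its inverse afterwards. The resulting oracle is the noiseless evolution of a rotated Hamiltonian whose $X$ coefficient has modulus $\sin\gamma$.

(c) We use the classical simulation argument of noisy metrology [16]. Take $H=\pm2\varepsilon Z$, $\mathcal N=\mathrm{id}$, and $\mathcal D(\rho)=\frac\gamma2(Z\rho Z-\rho)$. A query of duration $t$ applies $e^{-i\varphi Z}$, where $\varphi$ is Gaussian with mean $\pm2\varepsilon t$ and variance $\gamma t/2$.

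Reveal $\varphi$ to the learner. Each query adds $16\varepsilon^2t/\gamma$ to the relative entropy of the two transcripts. Determining the sign requires total variation at least $1/3$, and hence relative entropy at least $2/9$ by Pinsker's inequality.

(d) We use the adversary method [17]; see [3] for a related bound. Put $M=m-1$, and choose anticommuting Pauli strings $\Gamma_0,\dots,\Gamma_M$. For $x\in\{\pm1\}^M$, let
$$H_x=\tfrac12\Gamma_0+2\varepsilon\sum_{i=1}^Mx_i\Gamma_i .$$
Then $H_x^2=E^2I$, where $E\in[1/2,1]$ does not depend on $x$. Thus $U_x(t)=\cos Et-i\sin(Et)H_x/E$. If $x^i$ is $x$ with bit $i$ flipped, then
$$U_{x^i}(t)-U_x(t)=c(t)\,x_i\Gamma_i,\qquad|c(t)|\le8\varepsilon .$$

Purify the learner, keeping its chosen duration in a register. Track the quantity $M^{-1}\sum_i\mathbb E_x\langle\psi_x|\psi_{x^i}\rangle$, where $\psi_x$ is its state. This quantity starts at one. It ends with modulus at most $2\sqrt2/3$, since a successful output determines $x$.

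Place $x$ in a register in uniform superposition. One query then changes the quantity by at most $(8\varepsilon/M)\|\sum_i\Gamma_i\otimes Z_iX_i\|_{\rm op}$. The summands are anticommuting anti-Hermitian unitaries, so this equals $8\varepsilon/\sqrt M$. The bound follows. ∎

## 7 What the construction establishes

Two consecutive clock durations determine the Hamiltonian part of a weakly noisy generator exactly, and this determination can be carried out with a query count independent of $n$. The pencil identity cancels the error following each query. The resolvent expansion accounts for dissipation at every order. Repeating the compensated queries keeps the statistical cost proportional to the size of the residual, apart from logarithms and the factor $\varepsilon^{-C\gamma}$.

Several questions remain open. We do not know whether that factor is necessary. We also do not know whether $m/\varepsilon$ can be lowered to $\sqrt m/\varepsilon$ in the noisy, ancilla-free model. The exponent $C$ may be large and $\gamma_0$ small, and the optimality statements apply only once the precision-dependent terms exceed $m^C$. Finally, both algorithms need trusted entangling gates.

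## A The noiseless case with ancillas

This appendix proves Theorem 2. The factor $m$ in (4) arises because $m$ small coefficient errors can add coherently in operator norm. We instead maintain a randomized estimate whose error is small in a high Schatten norm.

The ingredients are gradient estimation of many expectations [18, 19], Zeno confinement as in [20], linear combinations of unitaries [21], and randomized multilevel debiasing [22]. The linear filter is a variant of the one in [1].

Write $\operatorname{tr}=d^{-1}\operatorname{Tr}$ and $\|X\|_q=(\operatorname{tr}|X|^q)^{1/q}$. For real $b_i$, Pauli strings $P_i$, independent signs $s_i$, and even $q$,
$$\mathbb E\Big\|\sum_is_ib_iP_i\Big\|_q^q\le\mathbb E\Big(\sum_is_i|b_i|\Big)^q\le\Big(q\sum_ib_i^2\Big)^{q/2}. \tag{10}$$
The first inequality follows by expanding the power, since each normalized trace has modulus at most one.

Fix a large constant $C_1$. Then let $L$ be a sufficiently large integer of order $\log(2m/\varepsilon)$, and put $p=2L+2$. A stage starts with an estimate $H_0$ supported on the labels of $H$, such that $\Delta=H-H_0$ satisfies
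$$\|\Delta\|_p\le\lambda,\qquad\tfrac12\sqrt m\,\varepsilon\le\lambda\le\lambda_0:=\frac1{L^5m^2}.$$
In particular, $\|\Delta\|_{\rm op}\le\sqrt m\lambda$ and $\|H_0\|_{\rm op}\le b$. Put
$$\xi=m\lambda^2,\qquad\sigma=\frac\lambda{C_1L^2\sqrt m}.$$

In operator norm,
$$W_j:=e^{iH_0t_j}e^{-iHt_j}=I-iK_j+O(\xi),\qquad K_j=\int_0^{t_j}e^{iH_0v}\Delta e^{-iH_0v}\,dv .$$
The function $\int_{t_1}^{t_2}e^{ixv}dv$ has no zero for $|x|<2\pi/h$. Cut off its reciprocal smoothly and evenly outside $[-2b,2b]$, and take the inverse Fourier transform. This gives a real Schwartz function $\mu$ such that
$$\mathcal F(K_2-K_1)=\Delta,\qquad\mathcal F(X):=\int\mu(v)\,e^{iH_0v}Xe^{-iH_0v}\,dv. \tag{11}$$
Let $\kappa=\int|\mu|$, a constant. Integrals and known circuits below are approximated to error $O(\xi)$ at polynomial cost.

### A.1 Estimating listed coefficients

**Lemma 10.** Given $M\le e^L$ nonidentity labels and $\alpha\ge C\sqrt{LM}\,\xi$, their coefficients in $\Delta$ can be estimated to error $\alpha$ with $\widetilde O(\sqrt M/\alpha)$ queries, except with probability $2^{-L}$.

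*Proof.* For a sign vector $s$ indexed by the list, set $S_s=c\sum_Ps_PP$ with $c=(8LM)^{-1/2}$. By (10), $\mathbb E\operatorname{tr}S_s^{2L}\le4^{-L}$. For all but a $10^{-4}$ fraction of $s$, clipping the spectrum of $S_s$ to $[-1,1]$ therefore changes it by at most $\xi$ in $\|\cdot\|_1$. Call these $s$ typical.

Apply phase estimation for $S_s$ to a maximally mixed state. Accept with probability $(1+\bar x)/2$, where $\bar x$ is the clipped eigenvalue estimate. For typical $s$, at most $O(L)$ attempts produce a state within $O(\xi)$ of $(I+S_s)/d$ in trace norm.

Now draw $v$ with density $|\mu|/\kappa$. Perform this preparation for the sign vector $\operatorname{sgn}(\mu(v))s$, and apply $e^{-iH_0v}$. Call the averaged state $\rho_s$. For typical $s$,
$$\operatorname{Tr}(\rho_sK_j)=\kappa^{-1}\operatorname{tr}\big(S_s\,\mathcal F(K_j)\big)+O(\xi).$$

Controlled on a register holding $s$, prepare a purification of $\rho_s$. Apply $W_2$, undo the preparation, and check that the workspace has returned to zero. Repeat with $\rho_{-s}$ and $W_1$. By (11), passing both checks multiplies the amplitude of a typical $s$ by
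$$\operatorname{Tr}(\rho_sW_2)\operatorname{Tr}(\rho_{-s}W_1)=\exp\Big(-\frac{ic}\kappa\sum_Ps_P\Delta_P\Big)+O(\xi).$$

Suppose the coefficients are known to error $2\alpha$, with $\alpha\le\lambda$. Perform $r=\lfloor\kappa/(8c\alpha)\rfloor$ such rounds on the uniform superposition of $s$, and undo the known phases. Since $r\xi$ is a sufficiently small constant, the unnormalized successful vector is within $0.03$ of a product state.

In that product state, qubit $P$ has relative phase $2rc/\kappa$ times the current error in $\Delta_P$. This phase lies in $[-1/2,1/2]$. Measure every qubit in the $Y$ basis, scoring failed checks as zero. Then $O(L)$ repetitions determine all phases to error $0.2$, which gives coefficient error $\alpha$.

Start from the bound $|\Delta_P|\le\lambda$ and halve repeatedly. The costs form a geometric sum. ∎

### A.2 Sampling residual labels

**Lemma 11.** There is an experiment with $O(L/\lambda)$ queries that returns each label $P$ with probability $\beta|G_P|^2$, and otherwise returns nothing. Here $\beta=\Theta((L\lambda)^{-2})$ is known, and $G$ is a fixed operator with $\|G-\Delta\|_2\le\sigma$.

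*Proof.* Write $W_j=e^{-i\Phi}$ with the principal logarithm. Duhamel's formula gives $\|\Phi\|_p\le\frac\pi2t_2\lambda$. Apply (9) to each eigenvalue, with $D=L$ and $r=\lfloor1/(\pi t_2L\lambda)\rfloor$. The error in $\|\cdot\|_2$ is at most
$$(rL)^L\|\Phi\|_p^{L+1}=O(\lambda2^{-L}).$$
By (8) and (11), $\Delta$ is thus within $O(\xi+\lambda2^{-L})$ of a known combination of the unitaries $e^{iH_0v}W_j^ke^{-iH_0v}$, with $k\le rL^2$. Its coefficient sum is $O(L\lambda)$; pad that sum to $\beta^{-1/2}$. Apply this linear combination to half of a maximally entangled state, and measure in the Bell basis on success.

The selection among unitaries needs controlled applications of $W_j$. Use controlled swaps to route each call either to the working register or to half of a fresh maximally entangled pair. Then check that the pair is unchanged. The successful Kraus operator is
$$|1\rangle\langle1|\otimes W_j+(\operatorname{tr}W_j)\,|0\rangle\langle0|\otimes I,\qquad\operatorname{tr}W_j=1+O(\xi).$$
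Over $2rL^2$ calls, this changes $G$ by $O(L^2\xi)$. All the errors sum to at most $\sigma$, because $\lambda\le\lambda_0$ and $L$ is large. ∎

### A.3 Halving the Schatten error

**Proposition 12.** With $\widetilde O(m/\lambda)$ queries one can find a Hermitian $\widehat\Delta$, supported on the labels of $\Delta$, such that $\|\Delta-\widehat\Delta\|_p\le\lambda/2$. The failure probability is $O(L2^{-L})$.

*Proof.* Run Lemma 11 independently $N=\lceil1/(\beta\sigma^2)\rceil$ times. Each successful run gives a *ticket* $i$, with label $P_i$ and unknown coefficient $x_i=\Delta_{P_i}$. Give it the multiplier $w_{i,0}=w:=1/(N\beta)\in[\sigma^2/2,\sigma^2]$.

Let $\alpha_j=2^{J-j}\sigma/\sqrt m$ for $0\le j\le J$, where $J=O(L)$ is the least integer giving $\alpha_0\ge\lambda$. At level $j$, do the following.

1. Estimate the coefficients of all surviving tickets to error $\alpha_j$ by Lemma 10.
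2. Call a ticket *resolved* if its estimate satisfies $|\hat x|>3\alpha_j$. Set $f_{i,j}=1/\hat x$ for resolved tickets and $f_{i,j}=0$ for all others.
3. If $j<J$, keep each resolved ticket independently with probability $1/4$, and multiply its multiplier by four. Discarded tickets get multiplier zero. Unresolved tickets are kept unchanged.

With $f_{i,-1}=0$, return
$$\widehat\Delta=\sum_{i,j}w_{i,j}(f_{i,j}-f_{i,j-1})P_i .$$
We analyze histories on which all estimates so far are accurate. A ticket with $x_i=0$ is then never resolved, which proves the claim about the support.

*List sizes.* A ticket is resolved at every level with $\alpha_j<|x_i|/4$. To reach level $j$, it must win all earlier coin tosses at such levels. These events are independent across runs, and each has conditional probability at most $\min\{1,64\alpha_j^2/x_i^2\}$ given the label. Their expected number is at most
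$$\frac2w\big(64m\alpha_j^2+\sigma^2\big)=O(m\alpha_j^2/\sigma^2).$$
By Chernoff's bound, level $j$ has at most $M_j=O(Lm\alpha_j^2/\sigma^2)$ tickets, except with probability $2^{-L}$. Abort if this cap is exceeded. Since $\lambda\le\lambda_0$, Lemma 10 applies, and each level costs $\widetilde O(\sqrt m/\sigma)=\widetilde O(m/\lambda)$. Drawing the tickets has the same cost.

*Error decomposition.* Put $g(x)=x/\max\{x^2,\alpha_J^2\}$ and $e_{i,j}=g(x_i)-f_{i,j}$. Summation by parts gives
$$\widehat\Delta=\sum_iw\,g(x_i)P_i+\sum_{j<J}\sum_i(w_{i,j+1}-w_{i,j})e_{i,j}P_i-\sum_iw_{i,J}e_{i,J}P_i. \tag{12}$$

The first sum has mean $\sum_P|G_P|^2g(\Delta_P)P$. Write $E=G-\Delta$. The operator-norm distance from this mean to $\Delta$ is at most
$$\sum_{P:\,\Delta_P\ne0}\big(\alpha_J+2|E_P|+|E_P|^2/\alpha_J\big)\le4\sqrt m\,\sigma .$$
The independent variables $w^2g(x_i)^2$, taken as zero for unsuccessful runs, are at most $m\sigma^2$. Their sum $V$ has mean at most $4m\sigma^2$. Hence $\mathbb E\exp(V/m\sigma^2)\le e^7$. Symmetrization, (10), and Markov's inequality bound the fluctuation of the first sum by $O(p\sqrt m\sigma)$ in $\|\cdot\|_p$, except with probability $2^{-p}$.

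A ticket can be resolved only when $\alpha_j<|x_i|/2$. Therefore $w_{i,j}\le w\max\{1,x_i^2/\alpha_j^2\}$. A resolved ticket has $|e_{i,j}|\le2\alpha_j/x_i^2$, so
$$|w_{i,j}e_{i,j}|\le2\sigma^2/\alpha_j .$$
Condition on the history before the coin tosses at level $j$. The $j$th inner sum in (12) then has independent centered terms, and only resolved tickets contribute. By the same moment argument, its $p$-norm is
$$O\big(\sqrt{pM_j}\,\sigma^2/\alpha_j\big)=O(L\sqrt m\,\sigma),$$
except with probability $2^{-p}$.

The last sum in (12) has $M_J=O(L)$ terms. An unresolved ticket there has $|x_i|\le4\alpha_J$ and $|e_{i,J}|\le1/\alpha_J$. Every term therefore has norm at most $16\sqrt m\,\sigma$.

Altogether $\|\Delta-\widehat\Delta\|_p=O(L^2\sqrt m\,\sigma)$, which is at most $\lambda/2$ for large $C_1$. ∎

*Proof of Theorem 2.* Run Theorem 1 with error $\lambda_0/m$. This costs $\widetilde O(m^C)$ and gives $\|\Delta\|_{\rm op}\le\lambda_0$. If $\lambda_0\le\sqrt m\,\varepsilon$, return this estimate.

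Otherwise apply Proposition 12 repeatedly, adding $\widehat\Delta$ to $H_0$ and halving $\lambda$, until $\lambda\le\sqrt m\,\varepsilon$. The costs sum to $\widetilde O(\sqrt m/\varepsilon)$.

At that point $\sigma\le\varepsilon/2$, so every label with $|\Delta_P|\ge\varepsilon$ has $|G_P|\ge\varepsilon/2$. Hence $O(L^3m)$ runs of Lemma 11 find all such labels, except with probability $2^{-L}$. Estimate the observed nonidentity labels to error $\varepsilon$ by Lemma 10, and add the estimates to $H_0$. This last step also costs $\widetilde O(\sqrt m/\varepsilon)$.

The total failure probability is at most $1/6+O(L^22^{-L})\le1/3$. Abort whenever an intermediate $H_0$ has more than $m$ terms or a coefficient of modulus above two. Together with the caps on list sizes, this keeps the gate and classical costs polynomial on every history. ∎
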